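# Gaussian Estimation and Control under Convex Attack Uncertainty: The Optimal Tradeoff up to Universal Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian signal is to be estimated, or a linear Gaussian plant regulated at quadratic cost, from observations to which an adversary may have added a disturbance independent of the signal. For attacks limited by convex constraints that allow the adversary to stay silent, we determine the tradeoff between the excess cost under normal operation and the worst-case excess cost under attack. The characterization holds up to a constant factor that is independent of the dimension, the horizon, the system, and the constraints. At attack probability $p$, the optimal excess cost is of order $p(R+\Omega)$. Here $R$ is the minimax excess cost when the attack is certain, and $\Omega$ is the largest damage an attack can do to the nominal design before its whitened energy exceeds $\log(e/p)$. Under hard constraints a single alarm attains this order, and it attains the exact leading constant when $p\to0$ and $R=o(\Omega)$. For one-shot estimation with $p\le1/2$ under Gaussian attacks whose covariances form a compact, convex, downward closed set, a quadratic test followed by a linear estimator is optimal up to a universal constant. The tradeoff follows from a general theorem that characterizes, again up to a universal constant, the achievable quasiconvex error profiles bounded away from zero in finite-dimensional Gaussian linear models.**

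## I. Introduction

A system that may be under attack is judged by two numbers: its cost $J_o$ when nothing is wrong, and its worst-case cost $J_a$ when an adversary is present. Motivated by secure control, Javidi, Kaspi, and Tyagi [11] asked for the optimal tradeoff between them. In Bayesian form, the problem is to find

$$V(p)=\inf\big\{(1-p)J_o+pJ_a\big\}$$

for each attack probability $p$. They treated one scalar Gaussian observation, attacked by Gaussian noise of unknown variance. They proved that the least favorable prior is unique and finitely supported, and they found numerically that linear estimators do poorly for $0<p<1$. The comparison with a rule that separates detection from estimation was left open.

This paper evaluates the tradeoff, up to universal constants, for estimation, filtering, and centralized linear quadratic Gaussian (LQG) control, in any dimension and over any finite horizon. The attack is additive and independent of the signal. It obeys convex constraints, imposed surely or in expectation, which permit the zero attack. Measuring costs in excess of the attack-free optimum, we prove that

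$$V(p)\asymp p\,\big[R+\Omega\big(\log(e/p)\big)\big].\tag{1}$$

Here $R=V(1)$ is the classical minimax cost. The quantity $\Omega(L)$ is the largest expected damage that an attack can inflict on the nominal design while its whitened energy is at most $L$. It involves no optimization over estimators or priors. Thus all the dependence on $p$ reduces to the geometry of the constraints.

For hard constraints, a single alarm attains (1), with the exact leading constant when attacks are rare and $\Omega$ dominates $R$. This estimator first estimates the attack and then tests for the attack it has estimated. For the vector version of the model in [11], with a compact, convex, downward closed set of covariances and $p\le1/2$, one convex program gives $V(p)$ within explicit constants. A prior with a single atom is then nearly least favorable.

The constants in the general theorems are large and have not been optimized. We do not treat adversaries who see the signal, and our lower bounds do not cover adversaries who must use a positive minimum power.

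Doing well at one point while limiting the maximum risk is a problem that goes back to Hodges and Lehmann [10]. Bickel [3] found its asymptotics for a scalar normal mean; see [13] for recent computations. The case $p=1$ with uncertain covariances belongs to the theory of Verdú and Poor [17]. Work on secure filtering has studied the damage done by stealthy attacks [2] and the long-run error under sparse sensor attacks [15].

The closest results come from adaptive estimation, where Lepski [14] discovered that uncertainty about the parameter set can carry a logarithmic price. For a *real-valued* linear functional, Cai and Low [7] characterized this price using a between-class version of the modulus of continuity in [8]. Our Theorem 1 shows that such a modulus, together with the separate minimax risks, governs every linear map under every norm, and also governs causal estimation. Its proof borrows sample cloning [16] and selection by pairwise tests [4]. Juditsky and Nemirovski [12] aggregate vector estimates by tests between convex sets, with guarantees that lose logarithmic factors. The new ingredients here are a calibration of the tests that loses no such factor on nested classes, and a selection rule that runs causally.

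Section II contains the general theorem. Section III derives (1) and the single-alarm result from the same framework. Section IV treats Gaussian attacks of uncertain covariance.

## II. Achievable error profiles

This section determines which functions of a parameter can bound the error of an estimator. The parameter will later be the attack.

### A. General result

Let $\theta\in\mathbb R^n$ be unknown. At times $t=1,\dots,T$ we observe

$$Y_t=H_t\theta+Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors. The target is $B\theta=(B_1\theta,\dots,B_T\theta)$, and the matrices $H_t$ and $B_t$ are arbitrary. An *estimator* is a sequence $\delta=(\delta_1,\dots,\delta_T)$ in which $\delta_t$ depends on $Y_1,\dots,Y_t$ and on independent randomization. Given a norm $\|\cdot\|$, its error is

$$r(\delta,\theta)=\big(\mathbb E_\theta\|\delta-B\theta\|^2\big)^{1/2}.$$

By Jensen's inequality, averaging out the randomization does not increase the error.

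For a sequence $b$, let $b^{[t]}=(b_1,\dots,b_t,0,\dots,0)$ and $\|b\|_t=\|b^{[t]}\|$. We write $|\cdot|$ for the Euclidean norm and define $|\cdot|_t$ in the same way. A *profile* is a function $\rho:\mathbb R^n\to(0,\infty]$ that is finite somewhere and has $\inf\rho>0$. We assume:

(A1) $\|b\|_t\le\|b\|$ for all $b$ and $t$;

(A2) every sublevel set $K(u)=\{\theta:\rho(\theta)\le u\}$ is convex.

Assumption (A1) holds for the Euclidean norm, and for every norm when $T=1$. It makes $\|b\|_t$ nondecreasing in $t$.

**Definition 1.** For a profile $\rho$, let

$$\kappa=\inf_\delta\ \sup_{\rho(\theta)<\infty}\frac{r(\delta,\theta)}{\rho(\theta)},\qquad \kappa_1=\sup_{u:\,K(u)\ne\emptyset}\ \inf_\delta\ \sup_{\theta\in K(u)}\frac{r(\delta,\theta)}{u}.$$

Let $\kappa_2$ be the supremum of $\|B(\theta'-\theta)\|_t/\rho(\theta')$ over all $t,\theta,\theta'$ such that

$$\rho(\theta)\le\rho(\theta')<\infty,\qquad |H(\theta'-\theta)|_t^2\le1+\log\frac{\rho(\theta')}{\rho(\theta)}.\tag{2}$$

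Thus $\kappa$ asks one estimator to meet the whole profile. In $\kappa_1$ the estimator is told the level, and $\kappa_2$ involves only pairs of points.

**Theorem 1.** *Under (A1) and (A2),*

$$\max\{\kappa_1,\kappa_2/3\}\le\kappa\le15000\max\{\kappa_1,\kappa_2\}.$$

We need two lemmas. The first is a form of the constrained risk inequality of Brown and Low [6].

**Lemma 2.** *For every estimator $\delta$ and all $\theta,\theta',t$,*

$$\|B(\theta'-\theta)\|_t\le r(\delta,\theta')+e^{|H(\theta'-\theta)|_t^2/2}\,r(\delta,\theta).$$

Proof: The left side is at most $\mathbb E_{\theta'}\|\delta-B\theta'\|_t+\mathbb E_{\theta'}\|\delta-B\theta\|_t$. The last integrand involves only the first $t$ observations. Their likelihood ratio has second moment $e^{|H(\theta'-\theta)|_t^2}$ under $\theta$. Apply the Cauchy–Schwarz inequality and (A1). ■

**Lemma 3.** *Suppose that $\kappa_2\le1$. Let $j\le k$ be integers and $h=1+k-j$. For $\theta\in K(2^j)$, $\theta'\in K(2^k)$, and every $t$,*

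$$\|B(\theta'-\theta)\|_t\le2^{k+1}\max\big\{1,\ |H(\theta'-\theta)|_t/\sqrt h\big\}.$$

Proof: Write $v=\theta'-\theta$. Sliding $\theta'$ toward $\theta$ keeps it in $K(2^k)$, so we may assume that $|Hv|_t^2\le h$. Put $\theta''=\theta+v/2$ and $q=2^{(j+k)/2}$.

If $\rho(\theta'')\ge q$, the pair $(\theta,\theta'')$ satisfies (2), because $h/4\le1+\frac{k-j}2\log2$. Hence $\|Bv\|_t\le2\rho(\theta'')\le2^{k+1}$.

Otherwise the segment from $\theta$ to $\theta''$ lies in $K(q)$. The points $\theta$ and $\theta+v/(2\sqrt h)$ are on this segment and satisfy (2) in one order or the other. Hence $\|Bv\|_t\le2\sqrt h\,q\le2^{k+1}$, since $h\le2^{h-1}$. ■

We also use cloning [16]. Let $\eta_1,\dots,\eta_l$ be positive with sum 1, and let $G_1,\dots,G_l$ be independent standard Gaussian sequences. A covariance computation shows that the sequences

$$Y^{(i)}=Y+G_i/\sqrt{\eta_i}-\sum\nolimits_k\sqrt{\eta_k}\,G_k\tag{3}$$

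are independent with laws $\mathcal N(H\theta,I/\eta_i)$. They are available causally.

An estimator with error at most $u$ on a convex set $K$ yields one based on $Y^{(i)}$ with error at most $u/\sqrt{\eta_i}$ on $K$. Indeed, fix $\theta_0\in K$. Then $H\theta_0+\sqrt{\eta_i}(Y^{(i)}-H\theta_0)$ is a unit-noise observation of $\theta_0+\sqrt{\eta_i}(\theta-\theta_0)\in K$. Apply the estimator to it and undo the contraction.

Proof of Theorem 1: Clearly $\kappa\ge\kappa_1$. Lemma 2 gives $\kappa_2\le(1+\sqrt e)\kappa\le3\kappa$. For the upper bound, rescale $\rho$ so that $\kappa_1,\kappa_2<1$. It suffices to construct $\delta$ with $r(\delta,\theta)\le15000\rho(\theta)$ for all $\theta$.

*Step 1: Candidates.* Form three clones with $\eta_i=1/3$. A *candidate* is a pair $\alpha=(j,i)$, where $i\in\{1,2\}$ and the level $j$ is an integer with $K(2^j)\neq\emptyset$. The levels are bounded below. Write $K_\alpha=K(2^j)$ and $g_\alpha=64\cdot2^j$.

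Since $\kappa_1<1$, there is a nonrandomized causal function $b^\alpha$ of $Y^{(i)}$ with error at most $\sqrt3\,2^j$ on $K_\alpha$. Round its coordinates to a fine grid, so that

$$\mathbb E_\theta\|b^\alpha-B\theta\|^2\le4^{j+1},\qquad\theta\in K_\alpha.\tag{4}$$

Each $b^\alpha$ now takes countably many values, which makes all the choices below measurable.

*Step 2: Duels.* Take distinct candidates $\alpha,\beta$ of levels $j\le k$, and put $h=1+k-j$. For each *scale* $D=64\cdot2^{k+m}$, $m=0,1,\dots$, they hold a duel at the first time $t$, if any, at which $\|b^\alpha-b^\beta\|_t\ge D$. The duel is a test between the convex set

$$F_\alpha=\{\theta\in K_\alpha:\|B\theta-b^\alpha\|_t\le D/4\}$$

and the corresponding set $F_\beta$. If exactly one of these sets is empty, its owner loses. If both are empty, a fixed one of the two loses.

Otherwise, any $\theta\in F_\alpha$ and $\theta'\in F_\beta$ satisfy $\|B(\theta'-\theta)\|_t\ge D/2$. Lemma 3 then gives

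$$|H(\theta'-\theta)|_t\ge\Delta:=16\cdot2^m\sqrt h.$$

The images of the two sets under $\theta\mapsto(H\theta)^{[t]}$ are therefore separated by a slab of width $\Delta$. The winner is the candidate on whose side of the middle of the slab $(Y^{(3)})^{[t]}$ falls.

Conditionally on the first two clones, all duel times, sets, and slabs are fixed. A candidate whose set contains the true parameter thus loses with conditional probability at most

$$e^{-\Delta^2/24}\le e^{-10\cdot4^mh}.\tag{5}$$

*Step 3: Selection.* Let $D_t(\alpha)$ be the supremum of $g_\alpha$ and the scales of all duels that $\alpha$ has lost up to and including time $t$. It is nondecreasing in $t$, and it is a power of two when finite. For all $\alpha,\beta,t$,

$$\|b^\alpha-b^\beta\|_t\le2\max\{D_t(\alpha),D_t(\beta)\}.\tag{6}$$

This is clear if the left side is below $\max\{g_\alpha,g_\beta\}$. If it is not, the largest power of two not exceeding it is the scale of a duel that one of the two has already lost.

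Define the score

$$s_t(\alpha)=D_t(\alpha)^2/g_\alpha\ \ge\ D_t(\alpha)\ \ge\ g_\alpha.$$

Let $\alpha_t$ be the first minimizer of $s_t$ in a fixed enumeration of the candidates. It exists because only finitely many $g_\alpha$ lie below any bound. The estimator outputs $\delta_t=b_t^{\alpha_t}$.

*Step 4: The total cost of switching.* Let $s=\min_\alpha s_T(\alpha)$, and suppose that $s<\infty$. Call a maximal time interval on which the pair $(\alpha_t,D_t(\alpha_t))$ is constant a *run*.

No pair $(\alpha,D)$ occurs in two runs. Indeed, between two occurrences the score of $\alpha$ is constant and the other scores cannot fall, so $\alpha$ stays selected. Moreover, the minimum score is nondecreasing in time, so every pair that occurs has $g_\alpha\le D\le\sqrt{s\,g_\alpha}$. Both $D$ and $g_\alpha$ are powers of two, and there are two candidates per level. Consequently,

$$\sum_{\text{runs}}D\le\sum_{\alpha:\,g_\alpha\le s}2\sqrt{s\,g_\alpha}\le\frac{4s}{1-2^{-1/2}}\le14s.$$

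Comparing coordinates shows that

$$\delta-b^{\alpha_T}=\sum_{t<T}\big(b^{\alpha_t}-b^{\alpha_{t+1}}\big)^{[t]}.$$

A nonzero term lies between two consecutive runs. By (6), its norm is at most $2D_t(\alpha_t)+2D_{t+1}(\alpha_{t+1})$. Hence $\|\delta-b^{\alpha_T}\|\le56s$. Using (6) once more, we obtain for every candidate $\alpha$

$$\|\delta-B\theta\|\le58\,s_T(\alpha)+\|b^\alpha-B\theta\|.\tag{7}$$

This also holds trivially when $s=\infty$.

*Step 5: The score at the true level.* Fix $\theta$ and an integer $j$ with $2^{j-1}<\rho(\theta)\le2^j$, and put $g=64\cdot2^j$. For $\alpha=(j,i)$, let $\xi_i=\|b^\alpha-B\theta\|$. Let $W_i$ be the supremum of the scales $D\ge4\xi_i$ at which $\alpha$ loses a duel, or zero if there is none. Then

$$D_T(\alpha)\le\max\{g,4\xi_i,W_i\}.$$

In a duel of scale $D\ge4\xi_i$ we have $\theta\in F_\alpha$, so (5) applies. For each $h$ there are at most four opponents, and the scale with index $m$ is at most $2^{m+h-1}g$. Since $4^mh\ge m+h$,

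$$\mathbb E_\theta W_i^4\le g^4\sum_{h\ge1}\sum_{m\ge0}4\cdot16^{m+h-1}e^{-10(m+h)}\le g^4/2.$$

Let $\xi=\min\{\xi_1,\xi_2\}$ and $W=\max\{W_1,W_2\}$. By independence and (4), $\mathbb E_\theta\xi^4\le\mathbb E_\theta\xi_1^2\,\mathbb E_\theta\xi_2^2\le16^{j+1}$. Apply (7) to the candidate that attains $\xi$. Its score is at most $g+16\xi^2/g+W^2/g$, which has $L^2$ norm at most $(64+1+64)2^j$. Therefore

$$r(\delta,\theta)\le(58\cdot129+2)\,2^j<15000\,\rho(\theta).\qquad■$$

Assumption (A2) cannot be dropped. Take $T=1$, $\theta=(v,x)\in\mathbb R^m\times\mathbb R$, $H\theta=v$, and $B\theta=x$. Fix $\lambda>0$ and let $ma^4=\lambda$. Put $\rho=1$ on $\{\pm a\}^m\times\{1\}$, $\rho(0)=e^{-\lambda}$, and $\rho=\infty$ elsewhere.

For large $m$ we have $\kappa_2=0$. Thresholding $|Y|^2$ at $m+ma^2/2$ gives $\kappa_1^2\le24/\lambda$ by Chebyshev's inequality. However, the likelihood ratio of the uniform mixture over $v$ has second moment $\cosh(a^2)^m\le e^{\lambda/2}$ under $\theta=0$. The proof of Lemma 2 then gives $\kappa\ge1/2$, however large $\lambda$ is.

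### B. Nested convex classes

Let $K_1\subset K_2\subset\cdots$ be nonempty convex sets, which may represent increasing threat levels. Define $R_k=\inf_\delta\sup_{\theta\in K_k}r(\delta,\theta)^2$ and

$$\omega_{jk}(L)=\sup\big\{\|B(\theta'-\theta)\|_t^2:\ t\le T,\ \theta\in K_j,\ \theta'\in K_k,\ |H(\theta'-\theta)|_t^2\le L\big\}.$$

**Corollary 4.** *Assume (A1). Let the targets $0<J_1\le J_2\le\cdots$ be finite in number or tend to infinity, and put*

$$\Lambda=\sup_{j\le k}\frac{\max\big\{R_k,\ \omega_{jk}\big(1+\log(J_k/J_j)\big)\big\}}{J_k}.$$

*Then*

$$\frac\Lambda9\le\inf_\delta\ \sup_k\ \sup_{\theta\in K_k}\frac{r(\delta,\theta)^2}{J_k}\le15000^2\,\Lambda.$$

Proof: The lower bound follows from Lemma 2 and the definition of $R_k$. For the upper bound, take $\rho(\theta)=\inf\{\sqrt{J_k}:\theta\in K_k\}$. Each nonempty sublevel set is one of the $K_k$, and $\kappa_1^2,\kappa_2^2\le\Lambda$. Apply Theorem 1. ■

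The choice $J_k=R_k$, when it meets the hypothesis, gives a necessary and sufficient condition for one estimator to be minimax up to a constant on all the classes at once.

## III. Estimation and control under attack uncertainty

We first reduce the attack problem to the model of Section II. We then derive the optimal tradeoff and show that, under hard constraints, one alarm suffices.

### A. Formulation

Let the signal $X=(X_1,\dots,X_T)$ and the clean observations $Y^\circ=(Y_1^\circ,\dots,Y_T^\circ)\in\mathbb R^n$ be centered and jointly Gaussian, with $\operatorname{Cov}(Y^\circ)$ nonsingular. We observe $Y=Y^\circ+N$, where the attack $N$ is independent of $(X,Y^\circ)$. A causal estimator $\hat X$ pays $\mathbb E|X-\hat X|^2$. One-shot estimation is the case $T=1$.

Let $H$ be an invertible block lower triangular matrix that whitens $Y^\circ$. Define the nominal filter $B$ by $B_tY^\circ=\mathbb E[X_t\mid Y_1^\circ,\dots,Y_t^\circ]$. Every causal estimator can be written as $\hat X=BY-\delta$, where $\delta$ is a causal function of $HY=HN+Z$. Since $X_t-B_tY^\circ$ is independent of $(Y_1^\circ,\dots,Y_t^\circ,N)$,

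$$\mathbb E|X-\hat X|^2=\mathbb E|X-BY^\circ|^2+\mathbb E|\delta-BN|^2.\tag{8}$$

The first term is the attack-free optimum. It vanishes in the model of [11], where $X=Y^\circ$. We call the second term the *excess cost*. It equals $\mathbb E\,r(\delta,N)^2$ for the Euclidean norm.

This formulation includes finite-horizon LQG control with positive definite control weights and attacked measurements. Completion of squares [1] writes the control cost as a constant plus $\sum_t\mathbb E|Q_t(u_t+\Gamma_tx_t)|^2$, where $\Gamma_t$ is the optimal state feedback gain and $Q_t$ is invertible. Split the state as $x_t=x_t^\circ+x_t^u$, where $x_t^u$ is the known response to past controls, and subtract that response from the measurements. Then $X_t=Q_t\Gamma_tx_t^\circ$ and $\hat X_t=-Q_t(u_t+\Gamma_tx_t^u)$ put controllers in one-to-one correspondence with causal estimators.

The attack class $\mathcal A$ consists of all laws of $N$ such that $N\in K$ almost surely and $\mathbb E\,c(N)\le1$ for every $c\in\mathcal C$, where:

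(B1) $K\subset\mathbb R^n$ is closed and convex, and $0\in K$;

(B2) $\mathcal C$ is a nonempty convex set of convex functions $c:\mathbb R^n\to[0,\infty)$ with $c(0)=0$, and it is compact under pointwise convergence.

The case $\mathcal C=\{0\}$ is that of *hard constraints*, such as limits on amplitude, energy, or rate of change. Finitely many average constraints are covered by taking their convex hull. Set

$$J_o(\delta)=r(\delta,0)^2,\qquad J_a(\delta)=\sup_{\mathcal A}\mathbb E\,r(\delta,N)^2,\qquad R=\inf_\delta J_a(\delta).$$

Then $J_o\le J_a$, and the estimator $\hat X=0$ shows that $R<\infty$. We exclude the trivial case $R=0$.

**Definition 2.** The *concealed damage* at energy $L$ is

$$\Omega(L)=\sup_{\mathcal A}\mathbb E\,d_L(N),\qquad d_L(\theta)=\max\big\{|B\theta|_t^2:\ 0\le t\le T,\ |H\theta|_t^2\le L\big\}.$$

Here $|B\theta|_t^2$ is the excess cost that the attack $\theta$ has imposed on the nominal design by time $t$. The quantity $|H\theta|_t^2$ is twice the Kullback–Leibler divergence that it has created. For $x\ge1$, the attack $N/\sqrt x$ is admissible whenever $N$ is, and so

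$$\Omega(xL)\le x\,\Omega(L).\tag{9}$$

### B. The optimal tradeoff

**Theorem 5.** *There is a universal constant $C$ with the following property. Assume (B1) and (B2), let $0<p\le1$, and put $U=R+\Omega(\log(e/p))$.*

1) *Every estimator with $J_o\le pR$ has $J_a\ge U/9$.*
2) *Some estimator has $J_o\le pR$ and $J_a\le CU$.*
3) *The optimal excess cost at attack probability $p$ satisfies $pU/9\le V(p)\le(C+1)pU$.*

We use Fan's minimax theorem [9] in the following form. Suppose that a real function is convex in the minimizing variable and concave in the maximizing variable, each ranging over a convex set. If one of the sets is compact Hausdorff and the function is continuous in that variable, then the two optimizations can be interchanged.

**Lemma 6.** *If $f\ge0$ is measurable and $\mathbb E f(N)\le1$ throughout $\mathcal A$, then $f\le1+c$ on $K$ for some $c\in\mathcal C$.*

Proof: Let $P$ be a finitely supported law on $K$, and let $x=\max_{c\in\mathcal C}\mathbb E_Pc$. The attack that follows $P$ with probability $1/(1+x)$ and is zero otherwise belongs to $\mathcal A$. Hence $\mathbb E_Pf\le1+x$, that is, $\min_c\mathbb E_P[f-c]\le1$. Interchange the minimum over $c$ with the supremum over $P$. The outer minimum is attained by compactness and lower semicontinuity. ■

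Proof of Theorem 5: Apply Lemma 2 to the pair $(0,N)$, square, and take expectations. For every $\delta$ and $L$, this gives

$$\Omega(L)\le2J_a(\delta)+2e^LJ_o(\delta).\tag{10}$$

From now on $L=\log(e/p)\ge1$. If $J_o\le pR$, then $U\le(3+2e)J_a$, which proves 1). Each of $pR$, $pJ_a$, and $J_o$ is at most $(1-p)J_o+pJ_a$. So (10) also gives the lower bound in 3). The upper bound in 3) follows from 2), which remains to be proved.

By (10), $\Omega(1)\le(2+2e)R$. Hence $U\le9LR$ by (9). Choose $\delta^*$ with $J_a(\delta^*)\le2R$. Lemma 6 provides $c\in\mathcal C$ such that

$$r(\delta^*,\theta)^2+d_L(\theta)\le\rho_1(\theta)^2:=2U\,(1+c(\theta)),\qquad\theta\in K.\tag{11}$$

Put $\rho_1=\infty$ outside $K$. Let $\rho$ agree with $\rho_1$ except at the origin, where $\rho(0)=e^{-20L}\sqrt{2U}$.

A nonempty sublevel set of $\rho$ is either $\{0\}$ or the corresponding sublevel set of $\rho_1$. So (A2) holds, and the estimators $0$ and $\delta^*$ show that $\kappa_1\le1$.

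To bound $\kappa_2$, take distinct $\theta,\theta'$ satisfying (2). Then $\theta'\ne0$. If also $\theta\ne0$, Lemma 2 applied to $\delta^*$ gives $|B(\theta'-\theta)|_t\le3\rho(\theta')$.

If $\theta=0$, put $\ell=\log\big(\rho(\theta')/\sqrt{2U}\big)\ge0$ and $\theta''=\theta'/\sqrt{22}$. Then $\rho_1(\theta'')\le\rho(\theta')$ and

$$|H\theta''|_t^2\le\frac{1+20L+\ell}{22}\le\max\{L,\ell\}.$$

When $L\ge\ell$, inequality (11) gives $|B\theta''|_t\le\rho(\theta')$. When $L<\ell$, Lemma 2 applied to $\delta^*$ gives

$$|B\theta''|_t\le\rho(\theta')+e^{\ell/2}\sqrt{2U}\le2\rho(\theta').$$

Thus $\kappa_2\le2\sqrt{22}<10$.

Theorem 1 now yields $\delta$ with $r(\delta,\cdot)\le C_0\rho$, where $C_0=1.5\times10^5$. For this estimator $J_a\le4C_0^2U$, and

$$J_o\le18C_0^2Le^{-40L}R\le e^{-L}R\le pR.\qquad■$$

For example, let $X=Y^\circ$ have covariance $\Sigma_X$, and let the attack be unrestricted. Gaussian attacks of growing variance show that $R=\operatorname{tr}\Sigma_X$, and Definition 2 gives $\Omega(L)=L\lambda_{\max}(\Sigma_X)$. Therefore

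$$V(p)\asymp p\big[\operatorname{tr}\Sigma_X+\lambda_{\max}(\Sigma_X)\log(e/p)\big].$$

For a stationary signal with bounded spectral density, the second term becomes negligible over long horizons. For a random walk, the trace and the largest eigenvalue are both of order $T^2$. Not knowing whether there is an attack then costs a factor of order $\log(e/p)$ at every horizon.

### C. A single alarm

A *single-alarm* estimator follows the nominal design, $\delta_t=0$, before a stopping time. From that time on it follows a backup estimator whose worst-case excess cost is a bounded multiple of $R$. The backup need not depend on $p$.

**Theorem 7.** *Assume (B1) and $\mathcal C=\{0\}$.*

1) *For every $0<p\le1$, a single-alarm estimator attains $V(p)$ up to a universal constant.*
2) *Along any sequence of problems with $p\to0$ and $R/\Omega(2\log(1/p))\to0$,*

$$V(p)=(1+o(1))\,p\,\Omega\big(2\log(1/p)\big).$$

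*Single-alarm estimators come arbitrarily close to this leading constant.*

For a scalar mean with $K=\mathbb R$, part 2) recovers the rate $2p\log(1/p)$ of Bickel [3].

Proof: If $p>1/e$, raise the alarm at once and use a backup with $J_a\le2R$. This suffices because $V(p)\ge pR$. So assume that $L=\log(1/p)\ge1$, and fix $\eta\in(0,1/2)$. The symbol $C_\eta$ denotes constants that depend only on $\eta$.

By (3), split $HY$ into clones $Y'$ and $Y''$ with weights $\eta$ and $1-\eta$. From $Y'$ build a countably valued backup $b$ whose error $\xi=|b-B\theta|$ satisfies $\mathbb E_\theta\xi^2\le2R/\eta$ on $K$. Put

$$z^2=\frac{2L}{1-\eta},\qquad w^2=\Omega(z^2)\le\frac{\Omega(2L)}{1-\eta},\qquad\lambda_i=(1+\eta)^i.$$

Shrinking toward the origin shows that $|B\theta|_t\le w\max\{1,|H\theta|_t/z\}$ on $K$. In particular $w>0$, since $R>0$.

For $i\ge1$, let $t_i$ be the first time, if any, at which $|b|_t\ge\lambda_{i+1}w$. Consider the convex set

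$$F_i=\{\theta\in K:|B\theta-b|_{t_i}\le\eta\lambda_iw\}.$$

On $F_i$ we have $|B\theta|_{t_i}\ge\lambda_iw$, and hence $|H\theta|_{t_i}\ge\lambda_iz$. If $F_i$ is nonempty, there is therefore a unit vector $v_i$, supported on times up to $t_i$, with $\langle v_i,H\theta\rangle\ge\lambda_iz$ on $F_i$. Test $i$ raises the alarm at time $t_i$ if $F_i\ne\emptyset$ and $\langle v_i,Y''\rangle\ge\lambda_{i-1}z$. Let $\tau$ be the first alarm time, or $T+1$ if there is none. The estimator is $\delta=b-b^{[\tau-1]}$.

Under $\theta=0$ and given $Y'$, the probability of an alarm is at most $\sum_{i\ge0}e^{-\lambda_i^2L}\le C_\eta p$. Hence $J_o\le C_\eta pR$.

Now fix $\theta\in K$. Let $W$ be the largest $\lambda_iw$ for which $\theta\in F_i$ and test $i$ stays silent, or zero if there is none. Conditioning on $Y'$ gives

$$\mathbb E_\theta W^2\le w^2\gamma^2,\qquad\gamma^2=\sum_{i\ge1}\lambda_i^2e^{-\eta^2\lambda_{i-1}^2L}.$$

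Here $\gamma\le C_\eta$, and $\gamma\to0$ as $L\to\infty$.

Let $i$ be the largest index with $t_i<\tau$, or $i=0$ if there is none. Then $|b|_{\tau-1}<\lambda_{i+2}w$. If $i\ge1$, test $i$ was silent, so either $\xi>\eta\lambda_iw$ or $\lambda_iw\le W$. In all cases $\lambda_iw\le w+\xi/\eta+W$. Since $|\delta-B\theta|\le\xi+|b|_{\tau-1}$, we get

$$\sqrt{J_a}\le(1+\eta)^2(1+\gamma)\,w+C_\eta\sqrt R.$$

With $\eta=1/4$, this proves 1), by (9) and Theorem 5. Passing to the limit along the sequence and then letting $\eta\to0$ proves the upper bound in 2).

For the lower bound in 2), use (9) to choose $\theta\in K$ and $t$ with

$$|H\theta|_t^2\le2(1-\eta)L,\qquad|B\theta|_t^2\ge(1-2\eta)\,\Omega(2L).$$

Only estimators of cost at most $p\,\Omega(2L)$ need to be considered, and these have $J_o\le2p\,\Omega(2L)$. By Markov's inequality, the event $E=\{|\delta|_t>\eta|B\theta|_t\}$ has probability at most $C_\eta p$ in the absence of an attack. It involves only the first $t$ observations. With $\Phi$ denoting the standard normal distribution function, the Neyman–Pearson lemma gives

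$$\mathbb P_\theta(E)\le\Phi\Big(\Phi^{-1}(C_\eta p)+\sqrt{2(1-\eta)L}\Big)\to0,$$

because $\Phi^{-1}(C_\eta p)=-(1+o(1))\sqrt{2L}$. Thus $J_a\ge(1-o(1))(1-\eta)^2(1-2\eta)\,\Omega(2L)$. Let $\eta\to0$. ■

## IV. Gaussian attacks of uncertain covariance

We finish with the vector form of the model in [11]. Let $T=1$ and $N\sim\mathcal N(0,\Sigma)$, where the adversary chooses $\Sigma$ from a nonempty, compact, convex set $\Theta$. We assume that $\Theta$ is *downward closed*: if $0\preceq\Sigma'\preceq\Sigma\in\Theta$, then $\Sigma'\in\Theta$. Whitening preserves these properties, so we take $H=I$.

This class is not of the form in Section III, but a direct argument applies and gives smaller constants. With $L=\log(e/p)$, define

$$M=\max\big\{\operatorname{tr}B\Sigma B^{\mathsf T}:\ \Sigma\in\Theta,\ \Sigma\preceq I+S,\ S\succeq0,\ \operatorname{tr}S\le L\big\}.\tag{12}$$

This is a semidefinite program when $\Theta$ is described by linear matrix inequalities. Let $V_\Sigma(p)$ be the optimal excess cost when the attack covariance is known to be $\Sigma$ and only the presence of the attack is uncertain.

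**Theorem 8.** *For every such $\Theta$ and every $0<p\le1/2$,*

$$\frac{pM}{133}\le\sup_{\Sigma\in\Theta}V_\Sigma(p)\le V(p)\le9pM.$$

*For a suitable matrix $F$ and threshold $\tau$, the upper bound is met by*

$$\hat X=\begin{cases}BY,&|FY|\le\tau,\\(B-F)Y,&|FY|>\tau.\end{cases}$$

*This estimator meets the same bound against all attacks independent of $(X,Y^\circ)$ with $\mathbb E NN^{\mathsf T}\in\Theta$, Gaussian or not.*

Proof: For $\Sigma\in\Theta$ and $S\succeq0$ with $\operatorname{tr}S\le L$, consider

$$\varphi(F;\Sigma,S)=\operatorname{tr}(B-F)\Sigma(B-F)^{\mathsf T}+\operatorname{tr}F(I+S)F^{\mathsf T}.$$

Its minimum over $F$ is $\operatorname{tr}B\Sigma'B^{\mathsf T}$, where $\Sigma'$ is the least error covariance for estimating $\mathcal N(0,\Sigma)$ in independent $\mathcal N(0,I+S)$ noise. The two trivial estimators show that $\Sigma'\preceq\Sigma$ and $\Sigma'\preceq I+S$. So $\Sigma'$ is feasible in (12).

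By the minimax theorem and coercivity in $F$, some $F$ satisfies $x^2+y^2\le M$, where

$$x^2=\max_{\Sigma\in\Theta}\operatorname{tr}(B-F)\Sigma(B-F)^{\mathsf T}+\operatorname{tr}FF^{\mathsf T},\qquad y^2=L\|F\|_{\rm op}^2.$$

Take $\tau=x+2y$, so that $\delta=FY\,\mathbf 1\{|FY|>\tau\}$. Then $|\delta-BN|\le|FY-BN|+\tau$. Using only the second moments of $N$, we obtain $J_a\le(2x+2y)^2\le8M$.

A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ [5, Theorem 5.6]. Hence $\mathbb P(|FZ|>\tau)\le e^{-2L}$. Every centered Gaussian vector $G$ satisfies

$$\mathbb E|G|^4\le3\big(\mathbb E|G|^2\big)^2.\tag{13}$$

The Cauchy–Schwarz inequality now gives $J_o\le\sqrt3\,x^2e^{-L}\le pM$. This proves the upper bound.

For the lower bound, write $V^\circ=\sup_\Sigma V_\Sigma(p)\le V(p)$, and let $(\Sigma,S)$ attain (12). Split $\Sigma=\Sigma_1+\Sigma_2$ spectrally, with $\Sigma_2=(\Sigma-I)_+$. Both parts belong to $\Theta$, and $\Sigma_1\preceq I$. Compressing $\Sigma-I\preceq S$ to the range of $\Sigma_2$ shows that $\operatorname{tr}\Sigma_2\le L$. Put $M_i=\operatorname{tr}B\Sigma_iB^{\mathsf T}$.

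Against $\Sigma_1$, even an estimator that is told whether the attack is present pays at least

$$p\operatorname{tr}B\Sigma_1(I+\Sigma_1)^{-1}B^{\mathsf T}\ge pM_1/2.$$

Thus $pM_1\le2V^\circ$.

Next let $N\sim\mathcal N(0,\Sigma_2/6)$. By (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[|BN|^2;\,|N|^2>L\big]\le\frac{\mathbb E\big[|BN|^2|N|^2\big]}L\le\frac12\,\mathbb E|BN|^2.$$

Hence $\mathbb E\,d_L(N)\ge M_2/12$. As in (10), every estimator satisfies

$$\frac{pM_2}{12}\le2p\,\mathbb E\,r(\delta,N)^2+2eJ_o\le4e\big[(1-p)J_o+p\,\mathbb E\,r(\delta,N)^2\big].$$

So $pM_2\le131V^\circ$. Adding the bounds on $M_1$ and $M_2$ completes the proof. ■

In the scalar model of [11] with $\sigma_{\min}=0$, the program (12) gives

$$V(p)\asymp p\min\{\sigma_{\max}^2,\ \log(e/p)\},\qquad 0<p\le1/2.$$

The best linear estimator costs $p\sigma_{\max}^2/(1+p\sigma_{\max}^2)$. At $\sigma_{\max}^2=1/p$ it therefore loses a factor of order $1/(p\log(e/p))$. One threshold test removes all but a universal constant of this loss, and Theorem 8 shows that one such test suffices in every dimension.

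## References

[1] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[2] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, pp. 251–260, 2017.

[3] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*. Academic Press, 1983, pp. 511–528.

[4] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, no. 3, pp. 273–325, 2006.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[6] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, no. 6, pp. 2524–2535, 1996.

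[7] T. T. Cai and M. G. Low, "On adaptive estimation of linear functionals," *Annals of Statistics*, vol. 33, no. 5, pp. 2311–2343, 2005.

[8] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, no. 1, pp. 238–270, 1994.

[9] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, no. 1, pp. 42–47, 1953.

[10] J. L. Hodges and E. L. Lehmann, "The use of previous experience in reaching statistical decisions," *Annals of Mathematical Statistics*, vol. 23, no. 3, pp. 396–407, 1952.

[11] T. Javidi, Y. Kaspi, and H. Tyagi, "Gaussian estimation under attack uncertainty," in *Proc. IEEE Information Theory Workshop*, 2015.

[12] A. Juditsky and A. Nemirovski, "Aggregating estimates by convex optimization," *Mathematical Statistics and Learning*, vol. 5, 2022.

[13] R. Koenker and J. Gu, "Robustifying empirical Bayes," arXiv:2603.00704, 2026.

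[14] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, no. 3, pp. 454–466, 1990.

[15] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 1, pp. 49–59, 2017.

[16] A. Nemirovski, "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, ser. Lecture Notes in Mathematics, vol. 1738. Springer, 2000.

[17] S. Verdú and H. V. Poor, "Minimax linear observers and regulators for stochastic systems with uncertain second-order statistics," *IEEE Trans. Autom. Control*, vol. 29, no. 6, pp. 499–511, 1984.
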